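\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{An Elementary Proof of Minimax Regret Duality for Reinforcement Learning based on Subdivision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an agent that acts in an unknown Markov Decision Process (MDP) and is judged by its regret in the worst environment. Bongole et al.\ showed that the minimax regret equals the worst-case minimum Bayesian regret if the parameter space is a compact metric space and the regret is bounded and continuous in the parameter. Their proof applies a general minimax theorem on the weakly compact space of priors. We give a short proof of the same theorem that needs neither a minimax theorem nor a topology on priors. We repeatedly cut a set of parameters in two and divide its probability between the pieces. A suitable division exists because an interval is connected. The pieces shrink to a random point, whose law is a least favorable prior.
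\end{abstract}

\section{Introduction}
\label{sec:introduction}
In reinforcement learning (RL), a policy can be evaluated against the worst environment in a class, or on average under a prior on that class. The first criterion leads to the minimax regret and the second to the minimum Bayesian regret (MBR). Information-theoretic methods bound the MBR \cite{gouverneur2022}. These bounds carry over to the minimax regret when minimax duality holds, that is, when the minimax regret is the supremum of the MBR over priors.

Duality of this kind goes back to Wald's statistical decision theory \cite{wald1950}. Lattimore and Szepesv\'ari \cite{lattimore2019} prove it for finite-action partial monitoring, Buening et al.\ \cite{buening2023} for finite classes of finite MDPs, and Hafez-Kolahi et al.\ \cite{hafez2023} for the excess risk in supervised learning. Our subject is the theorem of Bongole et al.\ \cite[Theorem~1]{bongole2024}, which covers MDPs with general state and action spaces and a compact metric parameter space.

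The proofs of this theorem that we know combine two substantial tools. One exchanges the infimum and the supremum, and the other supplies a countably additive prior. In \cite{bongole2024}, following \cite{hafez2023}, they are the minimax theorem in \cite[Theorem~7.1]{cesa2006} and compactness of the space of priors in the Prokhorov metric. One can substitute the minimax theorem of Kneser, Fan or Sion \cite{kneser1952,fan1953,sion1958}, which have elementary proofs \cite{komiya1988}, but compactness of the space of priors is still needed. Another standard route uses Hahn--Banach separation followed by the Riesz representation theorem. For statistical decision problems, Duanmu et al.\ \cite{duanmu2022} combine finite-dimensional separation with nonstandard analysis.

We replace both tools by one construction. Its ingredients have classical sources. The splitting step is a form of Kneser's lemma on two functions \cite{kneser1952}, which we prove by connectedness in the spirit of \cite{joo1980,komiya1988}. Weighted sums of maxima over a finite cover occur in the decomposition theorems of K\"onig and Fuchssteiner (see \cite{fuchssteiner1981}). Matching nested subintervals of $[0,1)$ with nested subsets of a metric space is the device by which Skorokhod represents given measures \cite{skorokhod1956}. We have not found these ideas combined into a direct proof of the duality, and that combination is all we claim as new.

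Our contributions are the following. (i) We prove the theorem of \cite{bongole2024} under its original hypotheses, without any minimax, separation, fixed-point or representation theorem, and without weak convergence. (ii) The same argument produces a least favorable prior and shows that the agent need only randomize over finitely many policies. (iii) We give an example explaining why the construction uses small sets of parameters and not finite grids.

\section{Notation and Preliminaries}
\label{sec:notation}
For a metric space $\mathcal{X}$, we write $\Delta(\mathcal{X})$ for its Borel probability measures. For a continuous real function $f$ and a nonempty compact set $\mathcal{D}$, we abbreviate
\[
f[\mathcal{D}]\coloneqq\max_{\theta\in\mathcal{D}}f(\theta).
\]
The map $f\mapsto f[\mathcal{D}]$ is convex and $1$-Lipschitz in the uniform norm, and $f[\mathcal{D}\cup\mathcal{E}]=\max\{f[\mathcal{D}],f[\mathcal{E}]\}$.

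The proof uses Lebesgue measure on $[0,1)$, connectedness of intervals, and three basic facts about a compact metric space. It is covered by finitely many balls of any positive radius. Its continuous functions are uniformly continuous. A decreasing sequence of nonempty compact subsets with diameters tending to zero has exactly one common point. Fubini's theorem enters only in the easy inequality.

\section{Model and Definitions}
\label{sec:model}
We use the model of \cite{bongole2024}. A class $\mathcal{M}$ of MDPs with horizon $T$ is indexed by a parameter $\theta\in\mathcal{O}$, which determines the initial state distribution and the transition and outcome kernels. At time $t$, the agent sees a state $S_t\in\mathcal{S}$ and takes an action $A_t\in\mathcal{A}$. It then observes an outcome $Y_t\in\mathcal{Y}$ and earns $r(Y_t,A_t)$. A policy $\pi\in\mathcal{P}$ chooses each action from the current state and the past.

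\begin{definition}[Regret]
Let $U_{\mathcal{M}}(\pi,\theta)$ be the expected total reward of $\pi$ under $\theta$. Let $U^*_{\mathcal{M}}(\theta)$ be the supremum of the expected total reward over decision rules $\mathcal{S}\to\mathcal{A}$ chosen with knowledge of $\theta$. The regret is $\mathfrak{R}_{\mathcal{M}}(\pi,\theta)\coloneqq U^*_{\mathcal{M}}(\theta)-U_{\mathcal{M}}(\pi,\theta)$.
\end{definition}

Both $\mathcal{O}$ and $\mathcal{P}$ are nonempty metric spaces. As the next two definitions require, the regret is understood to be Borel in each argument separately. In the first, the agent commits to a randomized policy before the parameter is chosen.

\begin{definition}[Minimax Regret]
The minimax regret is
\[
\mathfrak{M}_{\mathcal{M}}\coloneqq\inf_{\mathbb{P}_\Pi\in\Delta(\mathcal{P})}\ \sup_{\theta\in\mathcal{O}}\ \mathbb{E}_\Pi[\mathfrak{R}_{\mathcal{M}}(\Pi,\theta)].
\]
\end{definition}

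In the second, the environment commits to a prior and the agent responds.

\begin{definition}[MBR and Worst-case MBR]
The MBR of a prior $\mathbb{P}_\Theta\in\Delta(\mathcal{O})$ is
\[
\mathfrak{F}_{\mathcal{M}}(\mathbb{P}_\Theta)\coloneqq\inf_{\pi\in\mathcal{P}}\mathbb{E}_\Theta[\mathfrak{R}_{\mathcal{M}}(\pi,\Theta)],
\]
and the worst-case MBR is $\mathfrak{F}^*_{\mathcal{M}}\coloneqq\sup_{\mathbb{P}_\Theta}\mathfrak{F}_{\mathcal{M}}(\mathbb{P}_\Theta)$. A prior attaining this supremum is called least favorable.
\end{definition}

\section{Minimax Theorems}
\label{sec:minimax}
This section proves the duality theorem and then comments on the construction.

\subsection{Minimax theorem by subdivision}

\begin{theorem}[{cf.\ \cite[Theorem~1]{bongole2024}}]
\label{thm:main}
Suppose that $\mathcal{O}$ is a compact metric space, that $\mathcal{P}$ is a metric space, that $\mathfrak{R}_{\mathcal{M}}$ is bounded, and that $\mathfrak{R}_{\mathcal{M}}(\pi,\cdot)$ is continuous for every $\pi\in\mathcal{P}$. Then $\mathfrak{M}_{\mathcal{M}}=\mathfrak{F}^*_{\mathcal{M}}$, and a least favorable prior exists.
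\end{theorem}

Let $\mathcal{K}$ be the set of finite convex combinations of the functions $\mathfrak{R}_{\mathcal{M}}(\pi,\cdot)$. Each $f\in\mathcal{K}$ is continuous and is the expected regret of a randomized policy, so
\begin{equation}
\label{eq:v}
v\coloneqq\inf_{f\in\mathcal{K}}f[\mathcal{O}]\ \geq\ \mathfrak{M}_{\mathcal{M}}.
\end{equation}

The idea is to let the environment commit gradually. It commits only to a random \emph{set} of parameters, and picks the worst parameter in that set after seeing $f$. We will shrink the sets to points without letting its guarantee fall below $v$.

\begin{definition}[Hard Random Set]
A random set $\mathcal{C}$ is a function from $[0,1)$ to the nonempty compact subsets of $\mathcal{O}$ that is constant on each of finitely many intervals $[a,b)$ partitioning $[0,1)$. It is hard if
\[
J(f,\mathcal{C})\coloneqq\int_0^1 f[\mathcal{C}(u)]\,du\ \geq\ v\quad\text{for all }f\in\mathcal{K}.
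\]
\end{definition}

The integral is a finite weighted sum of maxima, so it is convex in $f$. By \eqref{eq:v}, the constant random set $\mathcal{C}_0\equiv\mathcal{O}$ is hard.

\begin{lemma}[Splitting]
\label{lem:split}
Let $\mathcal{C}$ be hard and equal to $\mathcal{D}\cup\mathcal{E}$ on $[a,b)$, where $\mathcal{D}$ and $\mathcal{E}$ are nonempty and compact. For $s\in[a,b]$, let $\mathcal{C}^s$ equal $\mathcal{D}$ on $[a,s)$, $\mathcal{E}$ on $[s,b)$, and $\mathcal{C}$ elsewhere. Then $\mathcal{C}^s$ is hard for some $s$.
\end{lemma}

\begin{proof}
Let $\mathcal{U}$ be the set of $s\in[a,b]$ such that $J(f,\mathcal{C}^s)<v$ for some $f\in\mathcal{K}$ with $f[\mathcal{D}]\geq f[\mathcal{E}]$. Define $\mathcal{V}$ in the same way with $f[\mathcal{D}]\leq f[\mathcal{E}]$. We need a point outside $\mathcal{U}\cup\mathcal{V}$.

Both sets are open in $[a,b]$, since $J(f,\mathcal{C}^s)$ is affine in $s$. If $f[\mathcal{D}]\geq f[\mathcal{E}]$, then $J(f,\mathcal{C}^b)=J(f,\mathcal{C})\geq v$. Hence $b\notin\mathcal{U}$, and likewise $a\notin\mathcal{V}$.

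Suppose that $s\in\mathcal{U}\cap\mathcal{V}$, with respective witnesses $f$ and $g$. By the intermediate value theorem, some convex combination $h\in\mathcal{K}$ of $f$ and $g$ satisfies $h[\mathcal{D}]=h[\mathcal{E}]$. Both numbers then equal $h[\mathcal{D}\cup\mathcal{E}]$, so convexity gives the contradiction
\[
v\leq J(h,\mathcal{C})=J(h,\mathcal{C}^s)\leq\max\{J(f,\mathcal{C}^s),J(g,\mathcal{C}^s)\}<v.
\]
Thus $\mathcal{U}$ and $\mathcal{V}$ are disjoint, open, proper subsets of the connected set $[a,b]$, and they cannot cover it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: Subdivision.} Starting from $\mathcal{C}_0$, we construct hard random sets $\mathcal{C}_n$ such that, for all $u$ and $n\geq1$,
\[
\mathcal{C}_n(u)\subseteq\mathcal{C}_{n-1}(u)\quad\text{and}\quad\operatorname{diam}\mathcal{C}_n(u)\leq 1/n.
\]
Take one of the intervals on which $\mathcal{C}_{n-1}$ is constant. By compactness, its value there is a union $\mathcal{D}_1\cup\dots\cup\mathcal{D}_k$ of nonempty compact sets of diameter at most $1/n$, which may overlap. Use Lemma~\ref{lem:split} to split $\mathcal{D}_1$ from $\mathcal{D}_2\cup\dots\cup\mathcal{D}_k$. On the remaining subinterval, if it is nonempty, split off $\mathcal{D}_2$, and so on. Treating the intervals one after another gives $\mathcal{C}_n$ after finitely many splits.

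\emph{Step 2: The prior.} Let $\Theta^\star(u)$ be the unique point of $\bigcap_n\mathcal{C}_n(u)$. Choosing a point in each of the finitely many values of $\mathcal{C}_n$ gives a step function within $1/n$ of $\Theta^\star$. Hence $\Theta^\star$ is Borel. Let $\mathbb{P}^\star\in\Delta(\mathcal{O})$ be its law under Lebesgue measure.

Each $f\in\mathcal{K}$ is uniformly continuous, so $f[\mathcal{C}_n(u)]\to f(\Theta^\star(u))$ uniformly in $u$. Therefore
\begin{equation}
\label{eq:prior}
\int_{\mathcal{O}}f\,d\mathbb{P}^\star=\lim_{n\to\infty}J(f,\mathcal{C}_n)\geq v.
\end{equation}
Taking $f=\mathfrak{R}_{\mathcal{M}}(\pi,\cdot)$ for each $\pi$ and using \eqref{eq:v}, we get
\begin{equation}
\label{eq:chain}
\mathfrak{M}_{\mathcal{M}}\leq v\leq\mathfrak{F}_{\mathcal{M}}(\mathbb{P}^\star)\leq\mathfrak{F}^*_{\mathcal{M}}.
\end{equation}

\emph{Step 3: The easy inequality.} The regret is jointly measurable. Indeed, it is the pointwise limit of the jointly measurable functions $\mathfrak{R}_{\mathcal{M}}(\pi,q_n(\theta))$, where $q_n(\theta)$ is the first nearest point to $\theta$ in an ordered finite $1/n$-net of $\mathcal{O}$. For any $\mathbb{P}_\Theta$ and $\mathbb{P}_\Pi$, Fubini's theorem now gives
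\begin{align*}
\mathfrak{F}_{\mathcal{M}}(\mathbb{P}_\Theta)&\leq\mathbb{E}_\Pi\mathbb{E}_\Theta[\mathfrak{R}_{\mathcal{M}}(\Pi,\Theta)]\\
&=\mathbb{E}_\Theta\mathbb{E}_\Pi[\mathfrak{R}_{\mathcal{M}}(\Pi,\Theta)]\leq\sup_{\theta\in\mathcal{O}}\mathbb{E}_\Pi[\mathfrak{R}_{\mathcal{M}}(\Pi,\theta)].
\end{align*}
Hence $\mathfrak{F}^*_{\mathcal{M}}\leq\mathfrak{M}_{\mathcal{M}}$, and equality holds throughout \eqref{eq:chain}.
\end{proof}

The equality $v=\mathfrak{M}_{\mathcal{M}}$ says that mixtures of finitely many policies come arbitrarily close to the minimax regret. We also recover \cite[Corollary~1]{bongole2024}, for which the state and action spaces need not be finite.

\begin{corollary}
\label{cor:finite}
For a finite parameter set and bounded regret, $\mathfrak{M}_{\mathcal{M}}=\mathfrak{F}^*_{\mathcal{M}}$.
\end{corollary}

\begin{proof}
A finite metric space is compact, and every function on it is continuous.
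\end{proof}

\subsection{Remarks on the construction}
The following two remarks are not needed for the proof.

\emph{Why sets are used.} One might try to solve the game on a finite grid of parameters and argue that its value converges to $\mathfrak{M}_{\mathcal{M}}$ as the grid is refined. This fails, because the regret functions need not be equicontinuous.

For an example, take $T=1$, one state, $\mathcal{O}=\mathcal{Y}=[0,1]$ and $Y_1=\theta$. Let the actions be the continuous functions $\alpha:[0,1]\to[0,1]$ with integral $1/2$, under the uniform metric, and let $r(y,\alpha)=1-\alpha(y)$. A policy is a single action. For every nonempty finite $\mathcal{G}\subset[0,1]$, the function $\min\{1,c\operatorname{dist}(\cdot,\mathcal{G})\}$ is an action for a suitable $c>0$, and it vanishes on $\mathcal{G}$. Hence $\mathfrak{R}_{\mathcal{M}}(\alpha,\theta)=\alpha(\theta)$, and every finitely supported prior has MBR zero. Yet the uniform prior and the constant action show that $\mathfrak{M}_{\mathcal{M}}=1/2$.

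Hard random sets avoid this loss. They keep the exact guarantee $v$ at every stage, so the limit in \eqref{eq:prior} can be taken for one function at a time.

\emph{The Riesz theorem is a consequence.} The derivation of \eqref{eq:prior} uses only that $\mathcal{K}$ is a convex set of continuous functions with $f[\mathcal{O}]\geq v$. Let $L$ be a positive linear functional on the continuous functions on $\mathcal{O}$ with $L(1)=1$. Since $f[\mathcal{O}]\geq L(f)$, we may take $\mathcal{K}=\ker L$ and $v=0$. Applying \eqref{eq:prior} to $\pm(f-L(f))$ gives $L(f)=\int f\,d\mathbb{P}^\star$ for every continuous $f$. Thus the construction also yields the representing measure that the Hahn--Banach route has to import.

\section{Upper bounds on minimax regret}
\label{sec:upper_bounds}
Theorem~\ref{thm:main} converts Bayesian bounds into worst-case bounds, as in \cite[Section~V]{bongole2024}.

\begin{corollary}
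\label{cor:bounds}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $\mathfrak{F}_{\mathcal{M}}(\mathbb{P}_\Theta)\leq B(\mathbb{P}_\Theta)$ for every prior. Then
\[
\mathfrak{M}_{\mathcal{M}}\leq B(\mathbb{P}^\star)\leq\sup_{\mathbb{P}_\Theta\in\Delta(\mathcal{O})}B(\mathbb{P}_\Theta).
\]
\end{corollary}

\begin{proof}
Equality in \eqref{eq:chain} gives $\mathfrak{M}_{\mathcal{M}}=\mathfrak{F}_{\mathcal{M}}(\mathbb{P}^\star)$.
\end{proof}

This conversion is the only use of duality in the regret bounds of \cite{bongole2024}. Their Theorem~2 takes for $B$ the relative entropy and Wasserstein bounds of \cite{gouverneur2022}, and their bandit results take known bounds for Thompson sampling. Those Bayesian estimates are independent of the duality, and we do not reprove them.

\section{Conclusion}
\label{sec:conclusion}
We proved that the minimax regret equals the worst-case MBR, under the hypotheses of \cite{bongole2024}, by building a least favorable prior directly. A one-dimensional splitting lemma takes the place of the general minimax theorem, and an intersection of nested parameter sets takes the place of compactness of the space of priors. The construction is not an efficient algorithm, since each cut point depends on all policies. It would be interesting to find classes of MDPs for which the cut points can be computed.

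\begin{thebibliography}{99}

\bibitem{gouverneur2022}
A.~Gouverneur, B.~Rodr\'iguez-G\'alvez, T.~J. Oechtering, and M.~Skoglund, ``An information-theoretic analysis of Bayesian reinforcement learning,'' in \emph{58th Annual Allerton Conference on Communication, Control, and Computing}, 2022, pp. 1--7.

\bibitem{wald1950}
A.~Wald, \emph{Statistical Decision Functions}. Wiley, 1950.

\bibitem{lattimore2019}
T.~Lattimore and C.~Szepesv\'ari, ``An information-theoretic approach to minimax regret in partial monitoring,'' in \emph{Conference on Learning Theory}, 2019, pp. 2111--2139.

\bibitem{buening2023}
T.~K. Buening, C.~Dimitrakakis, H.~Eriksson, D.~Grover, and E.~Jorge, ``Minimax-Bayes reinforcement learning,'' in \emph{International Conference on Artificial Intelligence and Statistics}, 2023, pp. 7511--7527.

\bibitem{hafez2023}
H.~Hafez-Kolahi, B.~Moniri, and S.~Kasaei, ``Information-theoretic analysis of minimax excess risk,'' \emph{IEEE Transactions on Information Theory}, 2023.

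\bibitem{bongole2024}
R.~Bongole, A.~Gouverneur, B.~Rodr\'iguez-G\'alvez, T.~J. Oechtering, and M.~Skoglund, ``Information-theoretic minimax regret bounds for reinforcement learning based on duality,'' arXiv:2410.16013, 2024.

\bibitem{cesa2006}
N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{kneser1952}
H.~Kneser, ``Sur un th\'eor\`eme fondamental de la th\'eorie des jeux,'' \emph{C. R. Acad. Sci. Paris}, vol. 234, pp. 2418--2420, 1952.

\bibitem{fan1953}
K.~Fan, ``Minimax theorems,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~39, pp. 42--47, 1953.

\bibitem{sion1958}
M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, pp. 171--176, 1958.

\bibitem{komiya1988}
H.~Komiya, ``Elementary proof for Sion's minimax theorem,'' \emph{Kodai Math. J.}, vol.~11, pp. 5--7, 1988.

\bibitem{duanmu2022}
H.~Duanmu, D.~M. Roy, and D.~Schrittesser, ``Statistical minimax theorems via nonstandard analysis,'' arXiv:2212.13250, 2022.

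\bibitem{joo1980}
I.~Jo\'o, ``A simple proof for von Neumann's minimax theorem,'' \emph{Acta Sci. Math. (Szeged)}, vol.~42, pp. 91--94, 1980.

\bibitem{fuchssteiner1981}
B.~Fuchssteiner and W.~Lusky, \emph{Convex Cones}. North-Holland, 1981.

\bibitem{skorokhod1956}
A.~V. Skorokhod, ``Limit theorems for stochastic processes,'' \emph{Theory Probab. Appl.}, vol.~1, pp. 261--290, 1956.

\end{thebibliography}

\end{document}
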